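\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}

\title{The Optimal Order of Finite-Dimensional Recursions for\\
Small-Noise Filtering with H\"older Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a diffusion with smooth coefficients and system noise of size
$\epsilon$, Kurisaki constructed finite-dimensional recursions that
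approximate the nonlinear filter to every order in $\epsilon$. We
determine the order that can be guaranteed on a fixed time interval when
the coefficients belong to the bounded H\"older class $C_b^s$, $s>1$.
We consider recursions whose state size and sensitivity to rounding are
polynomial in $1/\epsilon$, and whose deterministic coefficients may be
computed in advance. A recursion of fixed dimension attains the error
$O(\epsilon^{2s})$, although Taylor expansion cannot guarantee more than
$O(\epsilon^s)$. An explicit one-dimensional model shows that no fixed
dimension guarantees a higher power. For $2s<p\leq2s+1$, the error
$O(\epsilon^p)$ is attained in dimension $O(\epsilon^{-2(p-2s)/3})$, and
$2/3$ is the best constant valid in all state dimensions. The lower
bounds count bits of memory and hold for arbitrary measurable estimators.
\end{abstract}

\section{Introduction}\label{section:introduction}

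A filter has to summarize a growing record of observations in a state that
can be updated as new data arrive. In a linear Gaussian model, finitely many
variables do this without loss \citep{kalman1961}. In a nonlinear model, an
exact summary of this kind need not exist \citep{hms1983}, and one asks how
accurate a finite-dimensional one can be. We study this question for
\begin{align}
  dX_t^\epsilon&=\alpha(X_t^\epsilon)\,dt+\epsilon\beta(X_t^\epsilon)\,dV_t,
  \qquad X_0^\epsilon=x_0\in\R^d,\label{eq:signal}\\
  dY_t^\epsilon&=h(X_t^\epsilon)\,dt+\sigma(t)\,dW_t,
  \qquad Y_0^\epsilon=0,\label{eq:observation}
\end{align}
on a fixed interval $[0,T]$, as $\epsilon\to0$. The target is
$\pi_t(f)=E[f(X_t^\epsilon)\mid\mathcal Y_t]$, where $f$ is a polynomial and
$\{\mathcal Y_t\}$ is the observation filtration. Three lines of earlier work
are relevant.

\textbf{(i) Small-system-noise expansions.}
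The closest work is that of \citet{kurisaki2026b}. Starting from the
expansion justified in \citet{kurisaki2026a}, he showed that, for $C^\infty$
coefficients, any power of $\epsilon$ is reached by a finite-dimensional
stochastic differential equation driven by the observation.
\citet{kurisaki2026c} obtained smaller systems by using conditional
cumulants, and \citet{kurisakitakeda2026} applied the method to the
Lorenz--63 system. These recursions are built from derivatives of
$\alpha,\beta,h$ along the noiseless trajectory, and higher orders require
more derivatives.

\textbf{(ii) Other perturbation regimes.}
Finite-dimensional approximations for weakly nonlinear models go back to
\citet{hazewinkel1981} and \citet{sussmann1982}. When the observation noise
is small, approximate filters were analyzed by \citet{picard1991} and, for
piecewise monotone observation functions, by \citet{fleming1989}.

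\textbf{(iii) Lower bounds on memory.}
The nonexistence theorem of \citet{hms1983} concerns exact filters. The
complexity of approximating an input--output system has been measured by
metric entropy \citep{zames1979,pan2024}, and \citet{feng2026} bounded the
number of bits needed for recursive prediction of finite-alphabet sources.

These results do not say whether the smoothness used in (i) is a requirement
of the method or of the filtering problem. We show that exactly half of it
is required by the problem. Let $\alpha,\beta,h$ belong to the bounded
H\"older class $C_b^s$ with $s>1$. A method that uses only their derivatives
along the noiseless trajectory cannot guarantee an order higher than $s$
(Remark~\ref{rem:taylor}). Among polynomially conditioned recursions, that
is, those whose state size and sensitivity to rounding are bounded by a power
of $1/\epsilon$, we prove the following.
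\begin{itemize}
  \item Every such model has a recursion of fixed dimension with error
    $O(\epsilon^{2s})$. No ellipticity is needed, and for fixed $s$ the
    dimension is polynomial in $d$ (Theorem~\ref{theorem:upper}).
  \item In an explicit one-dimensional model, no recursion of fixed
    dimension has error $O(\epsilon^p)$ in probability for any $p>2s$
    (Theorem~\ref{theorem:scalar}).
  \item For $2s<p\leq2s+1$, the dimension $O(\epsilon^{-\frac23(p-2s)})$
    always suffices for the error $O(\epsilon^p)$. For each $d\geq3$, there
    is a model with $\beta=I_d$ that requires dimension at least
    \[
      \epsilon^{-\kappa_d(p-2s)+o(1)},\qquad
      \kappa_d=\frac{2(d-2)}{3d+4s}.
    \]
    Since $\kappa_d\to2/3$, no smaller constant works in all state
    dimensions (Theorem~\ref{theorem:polynomial} and
    Corollary~\ref{cor:sharp}).
\end{itemize}
For example, the error $O(\epsilon^4)$ of the third-order system in
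\citet{kurisaki2026b} is attainable in fixed dimension as soon as the
coefficients are bounded with bounded Lipschitz first derivatives. It cannot
be guaranteed in $C_b^s$ for any $s<2$. Moreover, no finite smoothness
guarantees fixed-dimensional recursions of every order.

The doubling of the order has the following explanation. We split each
coefficient into its Taylor polynomial and a remainder of size $\epsilon^s$.
The polynomials act on finitely many conditional moments. To integrate a
remainder against the conditional law, we use an Edgeworth-type
approximation, which is itself finite-dimensional, and the two errors
multiply. What is lost is the interaction between a remainder acting in the
past and another acting in the future. This interaction has size
$\epsilon^{2s}$ and can have infinite rank, which gives the lower bounds.

Several ingredients are borrowed. Doubling an order by making the error a
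product of two errors is familiar from defect and adjoint correction in
numerical analysis \citep{stetter1978,pierce2000}. The finite closure of the
Edgeworth coefficients is a variant of the closure results of
\citet{kurisaki2026b,kurisaki2026c}, and we prove the version that we need.
As in the spectral method of \citet{lototsky1997}, quantities that do not
depend on the observation are computed in advance. Cutting the record at a
fixed time and counting the possible memory states is the standard approach
to memory bounds; see, for example, \citet{feng2026}.

Section~\ref{section:preliminaries} defines the recursions and the notion of
memory. Section~\ref{section:scalar} treats the one-dimensional example.
The recursions are constructed in Section~\ref{section:upper}, and the
polynomial lower bound is proved in Section~\ref{section:polynomial}.
Section~\ref{section:discussion} describes what remains open.

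\section{Problem setup and preliminary results}\label{section:preliminaries}

\subsection{Setup}
In \eqref{eq:signal}--\eqref{eq:observation}, $V$ and $W$ are independent
standard Brownian motions, $Y^\epsilon$ has dimension $d'$, and
$0<\epsilon\leq1/2$. The function $\sigma$ is deterministic and square
integrable, and the eigenvalues of $R(t)=\sigma(t)\sigma(t)^\top$ are bounded
below by a positive constant. We fix
\[
  s=n+\theta>1,\qquad n\in\mathbb N,\quad0<\theta\leq1.
\]
A function belongs to $C_b^s$ if it is of class $C^n$, its derivatives of
orders $0,\ldots,n$ are bounded, and its $n$-th derivative is globally
$\theta$-H\"older continuous. For integer $s$, this is the class usually
denoted by $C_b^{s-1,1}$. Throughout the paper,
\begin{align}\label{eq:assumption}
  \alpha,\beta,h\in C_b^s,
\end{align}
and these functions do not depend on $\epsilon$. Following
\citet{kurisaki2026b}, we write $\eta_t^\epsilon=O_P^T(\epsilon^p)$ if
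$\sup_{t,\epsilon}P(|\eta_t^\epsilon|>K\epsilon^p)\to0$ as $K\to\infty$.

\subsection{Kallianpur--Striebel formula}
Let $x_t$ solve $\dot x_t=\alpha(x_t)$ with initial value $x_0$, and put
\[
  Z_t=\frac{X_t^\epsilon-x_t}{\epsilon},\qquad
  Y_t=\int_0^tR(u)^{-1/2}\{dY_u^\epsilon-h(x_u)\,du\}.
\]
The process $Y$ generates the same filtration as $Y^\epsilon$. Define
\begin{gather*}
  A_t(z)=\frac{\alpha(x_t+\epsilon z)-\alpha(x_t)}{\epsilon},\qquad
  B_t(z)=\beta(x_t+\epsilon z),\\
  H_t(z)=R(t)^{-1/2}\frac{h(x_t+\epsilon z)-h(x_t)}{\epsilon}.
\end{gather*}
These functions are Lipschitz in $z$, uniformly in $t$ and $\epsilon$, and
\begin{align}\label{eq:Z}
  dZ_t=A_t(Z_t)\,dt+B_t(Z_t)\,dV_t,\qquad Z_0=0.
\end{align}
Let $\Lambda$ be the solution of
\begin{align}\label{eq:Lambda}
  \Lambda_t=1+\epsilon\int_0^t\Lambda_uH_u(Z_u)\cdot dY_u.
\end{align}
By Girsanov's theorem, the law of $(V,Y)$ has density $\Lambda_T$ with
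respect to the Wiener measure $Q$. We therefore work on the canonical space
of $(V,Y)$, where $Q$ does not depend on $\epsilon$ and $dP=\Lambda_T\,dQ$.
The law of $V$ is the same under both measures.

The symbol $O(\eta)$ denotes a random quantity whose $L^q(Q)$-norm
$\|\cdot\|_q$ is at most $C_q\eta$ for every finite $q$, uniformly in
$\epsilon$ and in the time variables under consideration. We have
$Z_t=O(1)$. Since $\epsilon H$ is uniformly bounded, we also have
$\Lambda_t^{\pm1}=O(1)$, so every $O(\eta)$ estimate holds under $P$ as
well. The Burkholder--Davis--Gundy (BDG) inequality gives
$\Lambda_t=1+O(\epsilon)$, and hence
\begin{align}\label{eq:tv}
  |P(\mathcal E)-Q(\mathcal E)|\leq C\epsilon
  \quad\text{for every event }\mathcal E.
\end{align}

Let $E_V$ denote integration over $V$ under $Q$ with $Y$ fixed, and put
$\rho_t(\phi)=E_V[\phi(Z_t)\Lambda_t]$. For an integrable functional $G$ of
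$V$, the Kallianpur--Striebel formula states that
\begin{align}\label{eq:KS}
  E[G\mid\mathcal Y_t]=E_V[G\Lambda_t]/\rho_t(1);
\end{align}
see \citet[Chapter~3]{bain2009}. Jensen's inequality gives
$\rho_t(1)^{-1}=O(1)$. Let $\mathcal P$ be the space of smooth functions
whose derivatives of every order $j\geq0$ grow at most polynomially.
Applying It\^o's formula and then $E_V$, we obtain the Zakai equation
\begin{align}\label{eq:Zakai}
  d\rho_t(\phi)=\rho_t(L_t\phi)\,dt
  +\sum_{l=1}^{d'}\rho_t(\epsilon H_t^l\phi)\,dY_t^l
  \qquad(\phi\in\mathcal P),
\end{align}
where $L_t\phi=A_t\cdot\partial\phi+\frac12\tr(B_tB_t^\top\partial^2\phi)$.

\subsection{Recursions and memory}
A single real number can hold arbitrarily many digits. We therefore count
variables under a mild restriction on the precision with which they are used.

\begin{definition}\label{def:recursion}
  A \emph{recursion} of dimension $D\geq1$ is a system
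  \[
    d\xi_t=\mathsf a(t,\xi_t)\,dt+\mathsf b(t,\xi_t)\,dY_t,\qquad
    \hat\pi_t=\mathsf g(t,\xi_t),
  \]
  with deterministic $\xi_0\in\R^D$ and deterministic Borel functions
  $\mathsf a,\mathsf b,\mathsf g$, which has a unique strong solution from
  every initial time and value. All these data, including $D$, may depend on
  the model and on $\epsilon$. Its error is $\hat\pi_t-\pi_t(f)$.

  The recursion is \emph{polynomially conditioned} if there is $c>0$ such
  that the following hold for all $\epsilon$ and $0\leq\tau\leq t\leq T$.
  \begin{itemize}
    \item $E|\xi_\tau|_\infty\leq\epsilon^{-c}$.
    \item If $\xi'$ is $\mathcal Y_\tau$-measurable and
      $|\xi'-\xi_\tau|_\infty\leq\delta\leq1$, then the output $\hat\pi_t'$
      obtained by restarting from $\xi'$ at time $\tau$ satisfies
      $E|\hat\pi_t'-\hat\pi_t|\leq\epsilon^{-c}\delta$.
  \end{itemize}
\end{definition}

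For fixed $D$ and bounded initial values, the condition holds if the
coefficients are Lipschitz with linear growth, uniformly in $t$ and
$\epsilon$. It also holds for triangular systems such as those in
\citet[Section~3]{kurisaki2026b}, in which each variable solves a linear
equation with bounded coefficients, forced by polynomials in the preceding
variables.

Our lower bounds concern a quantity that involves no regularity at all. Let
$\mathcal Y_{\tau,t}=\sigma(Y_u-Y_\tau:\tau\leq u\leq t)$.

\begin{definition}\label{def:memory}
  Fix the model and $f$. The \emph{memory} $\mathcal M(\epsilon,\eta)$ is
  the infimum of the integers $M\geq0$ with the following property. For
  every $\tau\in[0,T]$, there is a $\mathcal Y_\tau$-measurable variable
  $\zeta$ with at most $2^M$ values such that, for every $t\in[\tau,T]$,
  some $\sigma(\zeta)\vee\mathcal Y_{\tau,t}$-measurable variable
  $\hat\pi_t$ satisfies
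  \[
    P(|\hat\pi_t-\pi_t(f)|>\eta)\leq1/20.
  \]
\end{definition}

Thus the past is compressed only once, and the later observations are
available in full. The memory is nonincreasing in $\eta$.

\begin{proposition}\label{prop:rounding}
  Suppose that a polynomially conditioned recursion of dimension
  $D_\epsilon$ has error $O_P^T(\epsilon^p)$, and let $0<p'<p$. Then, for
  all sufficiently small $\epsilon$,
  \[
    \mathcal M(\epsilon,\epsilon^{p'})\leq CD_\epsilon\log(1/\epsilon).
  \]
\end{proposition}
\begin{proof}
  Obtain $\xi'$ by rounding each coordinate of $\xi_\tau$ to a multiple of
  $\epsilon^{c+p}$. Put $\zeta=\xi'$ if $|\xi'|_\infty\leq\epsilon^{-c-1}$,
  and $\zeta=0$ otherwise. Then $\zeta$ has at most
  $(3\epsilon^{-2c-p-1})^{D_\epsilon}$ values, and
  $P(\zeta\neq\xi')\leq2\epsilon$. The output restarted from $\zeta$ is
  $\sigma(\zeta)\vee\mathcal Y_{\tau,t}$-measurable. On $\{\zeta=\xi'\}$ it
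  equals $\hat\pi_t'$, and $E|\hat\pi_t'-\hat\pi_t|\leq\epsilon^p$. The
  probability that its error exceeds $\epsilon^{p'}$ therefore tends to zero,
  uniformly in $\tau$ and $t$.
\end{proof}

\section{A limit on the order: one-dimensional example}\label{section:scalar}

In this section and in Section~\ref{section:polynomial}, we consider models
with $d'=1$, $\sigma=1$ and $h(x_t)=0$. We omit the superscript of
$X^\epsilon$. Then $Y=Y^\epsilon$ and $\epsilon H_u(Z_u)=h(X_u)$.

\subsection{Reduction to a Gaussian problem}
We first isolate the part of the filter that is linear in the observation.

\begin{lemma}\label{lem:linearization}
  Let $t_*\leq T$ and $\mu,\nu>0$ depend on $\epsilon$. Suppose that
  $h(X_u)=O(\nu)$ for $u\leq t_*$, and let $G=O(\mu)$ be a functional of
  $V$. Then, for $t\leq t_*$,
  \[
    E[G\mid\mathcal Y_t]
    =E[G]+\int_0^t\Cov(G,h(X_u))\,dY_u+O(\mu\nu^2).
  \]
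\end{lemma}
\begin{proof}
  Two applications of the BDG inequality to \eqref{eq:Lambda} give
  $\Lambda_t=1+O(\nu)$ and $\Lambda_t=1+\int_0^th(X_u)\,dY_u+O(\nu^2)$.
  By the stochastic Fubini theorem,
  \[
    E_V[(G-E[G])\Lambda_t]=\int_0^t\Cov(G,h(X_u))\,dY_u+O(\mu\nu^2).
  \]
  The integral is $O(\mu\nu)$, and $\rho_t(1)^{-1}=1+O(\nu)$. Now use
  \eqref{eq:KS}.
\end{proof}

The next lemma shows that the filter must remember the linear functionals of
the past that visibly affect its later values.

\begin{lemma}\label{lem:counting}
  Let $\epsilon$ be so small that the bound in \eqref{eq:tv} is at most
  $1/100$. Let $\tau=t_0<\cdots<t_N\leq T$, and suppose that
  \[
    \pi_{t_j}(f)=\bar\pi_j+\int_0^{t_j}K(t_j,u)\,dY_u+r_j,\qquad
    \|r_j\|_2\leq\eta/10\qquad(0\leq j\leq N),
  \]
  with deterministic $\bar\pi_j$ and $K$. Put
  $K_j=K(t_j,\cdot)-K(t_{j-1},\cdot)$. If the Gram matrix of
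  $K_1,\ldots,K_N$ in $L^2(0,\tau)$ is at least $\varsigma^2I_N$ with
  $\varsigma>0$, then
  \[
    \mathcal M(\epsilon,\eta)\geq
    \frac N2\log_2\frac{\varsigma}{16\eta}-1.
  \]
\end{lemma}
\begin{proof}
  We may assume that $\varsigma>16\eta$. Take $M$, $\zeta$ and $\hat\pi_t$
  as in Definition~\ref{def:memory}. Under $Q$, the variables
  $\Theta_j=\int_0^\tau K_j(u)\,dY_u$ form a Gaussian vector with covariance
  at least $\varsigma^2I_N$, independent of $\mathcal Y_{\tau,T}$. Put
  \[
    \varpi_j=\hat\pi_{t_j}-\bar\pi_j-\int_\tau^{t_j}K(t_j,u)\,dY_u,\qquad
    \hat\Theta_j=\varpi_j-\varpi_{j-1}.
  \]
  By \eqref{eq:tv} and Chebyshev's inequality, $\varpi_j$ differs from
  $\int_0^\tau K(t_j,u)\,dY_u$ by more than $2\eta$ with $Q$-probability at
  most $0.05+0.01+0.01$. Hence $Q(|\hat\Theta_j-\Theta_j|>4\eta)\leq0.14$.
  By Markov's inequality, with $Q$-probability at least $1/2$ there is a set
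  $S$ of $\lceil N/2\rceil$ indices on which
  $|\hat\Theta_j-\Theta_j|\leq4\eta$.

  For each value $z$ of $\zeta$, the vector $\hat\Theta$ agrees on
  $\{\zeta=z\}$ with a $\mathcal Y_{\tau,T}$-measurable vector
  $\hat\Theta(z)$. The density of $(\Theta_j)_{j\in S}$ is at most
  $(2\pi\varsigma^2)^{-|S|/2}$. By independence, for fixed $z$ and $S$,
  \[
    Q\bigl(|\hat\Theta_j(z)-\Theta_j|\leq4\eta\text{ for all }j\in S\bigr)
    \leq\Bigl(\frac{8\eta}{\sqrt{2\pi}\,\varsigma}\Bigr)^{|S|}
    \leq\Bigl(\frac{4\eta}{\varsigma}\Bigr)^{N/2}.
  \]
  Summing over $z$ and $S$ gives $1/2\leq2^{M+N}(4\eta/\varsigma)^{N/2}$,
  which is the assertion.
\end{proof}

\subsection{The example}
Choose $g\in C_b^s(\R)$ such that $g(x)=x_+^s$ for $|x|\leq1$, where
$x_+=\max(x,0)$. Consider
\begin{align}\label{eq:scalar}
  dX_t=g(X_t)\,dt+\epsilon\,dV_t,\qquad
  dY_t=g(X_t)\,dt+dW_t,\qquad X_0=0.
\end{align}

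\begin{theorem}\label{theorem:scalar}
  Let $s>1$, $T>0$ and $f(x)=x$. In the model \eqref{eq:scalar}, for every
  $p>2s$,
  \[
    \lim_{\epsilon\to0}
    \frac{\mathcal M(\epsilon,\epsilon^p)}{\log(1/\epsilon)}=\infty.
  \]
  Consequently, no polynomially conditioned recursion of bounded dimension
  has error $O_P^T(\epsilon^p)$ with $p>2s$.
\end{theorem}
\begin{proof}
  By monotonicity, we may assume that $p<2s+1$. Here $x_t=0$,
  $X_t=O(\epsilon)$ and $|g(x)|\leq C|x|^s$. Lemma~\ref{lem:linearization}
  with $\mu=\epsilon$ and $\nu=\epsilon^s$ gives
  \[
    \pi_t(f)=E[X_t]+\int_0^tK(t,u)\,dY_u+O(\epsilon^{2s+1}),\qquad
    K(t,u)=\Cov(X_t,g(X_u)).
  \]
  Fix $N$ and times $0<\tau=t_0<\cdots<t_N=T$. The increments of $V$ after
  $\tau$ are independent of $X_u$ for $u<\tau$, so
  \[
    K_j(u)=\int_{t_{j-1}}^{t_j}\Cov(g(X_r),g(X_u))\,dr\qquad(u<\tau).
  \]
  Since $Z_t=V_t+O(\epsilon^{s-1})$, the variable $\epsilon^{-s}g(X_t)$
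  converges in $L^2$ to $(V_t)_+^s$, uniformly in $t$. Therefore
  $\epsilon^{-2s}K_j$ converges in $L^2(0,\tau)$ to
  \[
    K_j^0(u)=\int_{t_{j-1}}^{t_j}\Cov\bigl((V_r)_+^s,(V_u)_+^s\bigr)\,dr.
  \]

  We claim that $K_1^0,\ldots,K_N^0$ are linearly independent. Let $a_i$ be
  the coefficients of $z_+^s$ in the orthonormal Hermite basis. Infinitely
  many of them are nonzero, because $z_+^s$ is not a polynomial. Mehler's
  formula gives
  \[
    \Cov\bigl((V_r)_+^s,(V_u)_+^s\bigr)
    =\sum_{i\geq1}a_i^2\,u^{(s+i)/2}r^{(s-i)/2}\qquad(0<u<r).
  \]
  Suppose that $\sum_jv_jK_j^0=0$. After division by $u^{s/2}$, the
  left-hand side is a convergent power series in $\sqrt u$ for $u<\tau$.
  Thus
  \[
    \sum_{j=1}^Nv_j\int_{t_{j-1}}^{t_j}r^{(s-i)/2}\,dr=0
  \]
  for infinitely many $i$. As $i\to\infty$, each of these integrals is
  negligible compared with the preceding one. This forces
  $v_1=0$, then $v_2=0$, and so on, which proves the claim.

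  For small $\epsilon$, Lemma~\ref{lem:counting} now applies with
  $\eta=\epsilon^p$ and $\varsigma=c_N\epsilon^{2s}$, where $c_N>0$. We obtain
  \[
    \mathcal M(\epsilon,\epsilon^p)\geq
    \frac N2(p-2s)\log_2(1/\epsilon)-C_N.
  \]
  Since $N$ is arbitrary, the first assertion follows. The second follows
  from Proposition~\ref{prop:rounding} with $2s<p'<p$.
\end{proof}

\begin{remark}[The order of Taylor methods]\label{rem:taylor}
  Take $h=0$, $\beta=1$ and $x_0=0$, and compare $\alpha=g$ with $\alpha=0$.
  The two models have the same observation law and the same derivatives of
  orders $0,\ldots,n$ along $x_t=0$. Their conditional means differ by
  $\epsilon^s\int_0^tE[(V_u)_+^s]\,du+o(\epsilon^s)$. A method that sees the
  coefficients only through these derivatives therefore cannot have error
  $O_P^T(\epsilon^p)$ in both models when $p>s$.
\end{remark}

\section{Construction of the recursions}\label{section:upper}

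We return to the general model under \eqref{eq:assumption}. The construction
has three steps.
\begin{enumerate}
  \item We expand $\rho_t$ around its Gaussian limit and show that the
    coefficients have a finite closed system
    (Sections~\ref{sec:expansion} and~\ref{sec:closure}).
  \item We identify the leading error of this expansion as a Wiener integral
    and compress its time integral (Section~\ref{sec:remainder}).
  \item We use the expansion to evaluate the Taylor remainders in the moment
    equations (Section~\ref{sec:moments}).
\end{enumerate}

\subsection{Expansion of the system}\label{sec:expansion}
A family of $C^n$ functions on $\R^d$ is called \emph{tame} if there are
constants $C$ and $k$ such that every member $\phi$ satisfies
\begin{gather*}
  |\partial^j\phi(z)|\leq C(1+|z|)^k\qquad(0\leq j\leq n),\\
  |\partial^n\phi(z)-\partial^n\phi(z')|
  \leq C|z-z'|^\theta(1+|z|+|z'|)^k.
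\end{gather*}
Our families are indexed by $(t,\epsilon)$ and are measurable in $t$.
Tameness is preserved by sums, by multiplication by polynomials with bounded
degrees and coefficients, and by convolution with probability densities
supported in the unit ball. For $F\in C_b^s$, write
\begin{align}\label{eq:Taylor}
  F(x_t+\epsilon z)
  =\sum_{|\gamma|\leq n}\frac{\partial^\gamma F(x_t)}{\gamma!}
   (\epsilon z)^\gamma+\epsilon^s\phi_t(z).
\end{align}
The derivatives of $\phi_t$ of orders $0,\ldots,n$ vanish at zero, and
$\partial^n\phi_t$ has the same H\"older constant as $\partial^nF$. Hence
$\phi_t$ is tame. Since $n\geq s-1$, it follows that, up to $\epsilon^{s-1}$
times tame families,
\begin{align}\label{eq:ABH}
  A_t=\sum_{j<n}\epsilon^jA_{j,t},\qquad
  B_t=\sum_{j<n}\epsilon^jB_{j,t},\qquad
  H_t=\sum_{j<n}\epsilon^jH_{j,t}.
\end{align}
Here the sums start at $j=0$. The polynomials $A_{j,t}$ and $H_{j,t}$ are
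homogeneous of degree $j+1$, and $B_{j,t}$ is homogeneous of degree $j$.
Their coefficients are bounded and independent of $\epsilon$.

We split the likelihood as
\[
  \Lambda_t=\Xi_t^0+\epsilon\Xi_t^1+\epsilon^2\Xi_t^2,\qquad
  \Xi_t^0=1,\qquad\Xi_t^1=\int_0^tH_u(Z_u)\cdot dY_u.
\]
By \eqref{eq:Lambda}, $d\Xi_t^2=\epsilon^{-1}(\Lambda_t-1)H_t(Z_t)\cdot dY_t$.
Thus the vector $\Xi_t=(\Xi_t^0,\Xi_t^1,\Xi_t^2)$ is $O(1)$ and satisfies
\begin{align}\label{eq:Xi}
  d\Xi_t=(S_0+\epsilon S_1)\Xi_t\,H_t(Z_t)\cdot dY_t,
\end{align}
where $S_0(v_0,v_1,v_2)=(0,v_0,v_1)$ and $S_1(v_0,v_1,v_2)=(0,0,v_2)$.

\begin{lemma}\label{lem:expansion}
  Uniformly for $\phi$ in a tame family, we have
  \begin{align}
    \phi(Z_t)&=\sum_{j<n}\epsilon^j\Phi_{j,t}(\phi)+O(\epsilon^{s-1}),
      \label{eq:exp-phi}\\
    H_t(Z_t)&=\sum_{j<n}\epsilon^j\Psi_{j,t}+O(\epsilon^{s-1}),
      \label{eq:exp-H}\\
    \Xi_t&=\sum_{j<n}\epsilon^j\Xi_{j,t}+O(\epsilon^{s-1}).
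      \label{eq:exp-Xi}
  \end{align}
  All coefficients are $O(1)$. The linear maps $\Phi_{j,t}$ and the
  processes $\Psi_j,\Xi_j$ do not depend on $\epsilon$. The variables
  $\Phi_{j,t}(\phi)$ and $\Psi_{j,t}$ are functionals of $V$ up to time $t$,
  and $\Xi_{j,t}^1=\int_0^t\Psi_{j,u}\cdot dY_u$.
\end{lemma}
\begin{proof}
  Substitute $\tilde Z=\sum_{j<n}\epsilon^jZ^{(j)}$ and the polynomials
  \eqref{eq:ABH} into \eqref{eq:Z}, and define $Z^{(j)}$ by equating the
  coefficients of $\epsilon^j$ for $j<n$. This gives
  \begin{align}\label{eq:Z0}
    dZ_t^{(0)}=\partial\alpha(x_t)Z_t^{(0)}\,dt+\beta(x_t)\,dV_t,
    \qquad Z_0^{(0)}=0.
  \end{align}
  Each further $Z^{(j)}$ has the same linear drift, and its other
  coefficients are polynomials in $Z^{(0)},\ldots,Z^{(j-1)}$. Hence
  $Z_t^{(j)}=O(1)$. The process $\tilde Z$ satisfies \eqref{eq:Z} up to
  errors $O(\epsilon^{s-1})$ in the two integrands. Since $A$ and $B$ are
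  uniformly Lipschitz, the BDG and Gronwall inequalities give
  $Z_t-\tilde Z_t=O(\epsilon^{s-1})$. As $n\geq1$, we also have
  $\phi(Z_t)-\phi(\tilde Z_t)=O(\epsilon^{s-1})$.

  Let $\Phi_{j,t}(\phi)$ be the $j$-th Taylor coefficient at zero of
  $\eta\mapsto\phi(\sum_{i<n}\eta^iZ_t^{(i)})$. The $n$-th derivative of this
  function is $O(1)$ on $[0,1]$, which proves \eqref{eq:exp-phi}. Together
  with \eqref{eq:ABH}, this gives \eqref{eq:exp-H} with
  $\Psi_{j,t}=\sum_{i\leq j}\Phi_{j-i,t}(H_{i,t})$.

  Finally, iterate $n$ times the equation
  $d\Xi^2=(\Xi^1+\epsilon\Xi^2)H(Z)\cdot dY$. Up to $O(\epsilon^n)$, the
  process $\Xi^2$ is the sum over $i<n$ of $\epsilon^i$ times the
  $(i+2)$-fold iterated integral of $H(Z)\cdot dY$. Inserting
  \eqref{eq:exp-H} into these integrals and into $\Xi^1$, and using the BDG
  and H\"older inequalities, we obtain \eqref{eq:exp-Xi}.
\end{proof}

Define the $\R^3$-valued functionals
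\[
  U_t(\phi)=E_V[\phi(Z_t)\Xi_t],\qquad
  U_{j,t}(\phi)=\sum_{i=0}^jE_V[\Phi_{i,t}(\phi)\Xi_{j-i,t}],\qquad
  \tilde U_t=\sum_{j<n}\epsilon^jU_{j,t}.
\]
Their components carry the superscripts $a=0,1,2$. By
Lemma~\ref{lem:expansion}, uniformly over tame families,
\begin{align}\label{eq:U-error}
  U_t(\phi)=\tilde U_t(\phi)+O(\epsilon^{s-1}).
\end{align}

\subsection{Closure of the Gaussian expansion}\label{sec:closure}
Write $\mathcal N_t(\phi)=E[\phi(Z_t^{(0)})]$. The covariance $\Gamma(t)$ of
$Z_t^{(0)}$ may be singular.

\begin{proposition}\label{prop:closure}
  There is a vector of processes $c_t=(c_{j,\gamma}^a(t))$, indexed by
  $j<n$, $a\in\{0,1,2\}$ and $|\gamma|\leq3j+a$, such that
  \begin{align}\label{eq:ansatz}
    U_{j,t}^a(\phi)=\sum_{|\gamma|\leq3j+a}
      c_{j,\gamma}^a(t)\,\mathcal N_t(\partial^\gamma\phi)
    \quad\text{a.s.}
  \end{align}
  for every $t$ and $\phi\in\mathcal P$. It has a deterministic initial
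  value and solves a linear equation driven by $Y$, whose coefficients are
  deterministic, bounded and independent of $\epsilon$.
\end{proposition}
\begin{proof}
  Let $\phi_t\in\mathcal P$ be independent of $\epsilon$ and continuously
  differentiable in $t$, with growth bounds for the space derivatives of
  $\phi_t$ and $\partial_t\phi_t$ that are uniform in $t$. As in
  \eqref{eq:Zakai}, equation \eqref{eq:Xi} gives
  \[
    dU_t(\phi_t)=U_t((\partial_t+L_t)\phi_t)\,dt
    +\sum_l(S_0+\epsilon S_1)U_t(H_t^l\phi_t)\,dY_t^l.
  \]
  Put $L_i=A_i\cdot\partial
  +\frac12\sum_{k=0}^i\tr(B_kB_{i-k}^\top\partial^2)$. Insert
  \eqref{eq:ABH} and \eqref{eq:U-error} into the integrated equation. Since
  $s-1>n-1$, we may compare the coefficients of $\epsilon^j$ for $j<n$.
  Omitting time arguments, we find
  \begin{align}\label{eq:hierarchy}
  \begin{split}
    dU_j(\phi)={}&U_j((\partial_t+L_0)\phi)\,dt
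      +\sum_{i=1}^jU_{j-i}(L_i\phi)\,dt\\
    &+\sum_l\Bigl\{\sum_{i=0}^jS_0U_{j-i}(H_i^l\phi)
      +\sum_{i=0}^{j-1}S_1U_{j-1-i}(H_i^l\phi)\Bigr\}dY^l.
  \end{split}
  \end{align}
  At time zero, $U_0^0(\phi)=\phi(0)=\mathcal N_0(\phi)$ and all other
  components vanish. Give $U_j^a$ the weight $3j+a$. Apart from the first
  term, the equation for $U_j^a$ involves only components of lower weight.

  We construct a solution of the form \eqref{eq:ansatz}. Gaussian
  integration by parts gives
  \[
    \mathcal N_t(z_k\psi)=\sum_{k'}\Gamma_{kk'}(t)\,
    \mathcal N_t(\partial_{k'}\psi).
  \]
  Hence $\mathcal N_t(\partial^\gamma L_i\phi)$ and
  $\mathcal N_t(\partial^\gamma(H_i^l\phi))$ are linear combinations, with
  bounded coefficients, of the $\mathcal N_t(\partial^{\gamma'}\phi)$ with
  $|\gamma'|\leq|\gamma|+i+2$ and $|\gamma'|\leq|\gamma|+i+1$, respectively.
  The three sums in the equation for $U_j^a$ thus produce derivatives of
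  orders at most
  \[
    3(j-i)+a+i+2\ \ (i\geq1),\qquad 3(j-i)+a+i,\qquad 3(j-1-i)+a+i+1.
  \]
  None of these exceeds $3j+a$. Furthermore,
  \[
    \frac d{dt}\mathcal N_t(\partial^\gamma\phi_t)
    =\mathcal N_t(\partial^\gamma(\partial_t+L_0)\phi_t)
     +\mathcal N_t([L_0,\partial^\gamma]\phi_t).
  \]
  The commutator has order at most $|\gamma|$, and its coefficients are
  bounded and do not depend on $z$. Substituting the right-hand side of
  \eqref{eq:ansatz} into \eqref{eq:hierarchy} and equating the coefficients
  of each $\mathcal N_t(\partial^\gamma\phi_t)$ therefore defines a linear
  equation for $c$ of the asserted kind. Its solution yields a solution of
  \eqref{eq:hierarchy} with the required initial value.

  We identify this solution with $U_j^a$ by induction on the weight. If the
  components of lower weight agree, the difference $\Delta$ of the next
  components satisfies
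  \[
    \Delta_t(\phi_t)=\int_0^t\Delta_u((\partial_u+L_0)\phi_u)\,du.
  \]
  Given $t$ and $\phi\in\mathcal P$, let $\phi_u(z)$ be the expectation of
  $\phi$ at time $t$ for the linear equation \eqref{eq:Z0} started from $z$
  at time $u$. This is an admissible test function on $[0,t]$, and
  $(\partial_u+L_0)\phi_u=0$. Hence $\Delta_t(\phi)=0$.
\end{proof}

\subsection{Structure and compression of the remainder}\label{sec:remainder}

\begin{lemma}\label{lem:remainder}
  Let $\phi_t$ be a tame family. There are deterministic affine functions
  $\psi_t$, with coefficients bounded by $C\epsilon^{-C}$, and deterministic
  vectors $a_t,b_u^l$ in a separable Hilbert space, with norms bounded by
  $C$, such that
  \[
    \rho_t(\phi_t)=\psi_t(c_t)
    +\epsilon^s\sum_l\int_0^t\langle a_t,b_u^l\rangle\,dY_u^l
    +O(\epsilon^{s+1}).
  \]
  These objects may depend on $\epsilon$ and are measurable in time. In
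  particular, $\rho_t(\phi_t)=\psi_t(c_t)+O(\epsilon^s)$.
\end{lemma}
\begin{proof}
  Convolve $\phi_t$ with a smooth mollifier of radius $\epsilon^{s+1}$. This
  changes $\rho_t(\phi_t)$ by $O(\epsilon^{s+1})$ and preserves tameness. We
  may therefore assume that $\phi_t\in\mathcal P$ and that
  $|\mathcal N_t(\partial^\gamma\phi_t)|\leq C\epsilon^{-C}$ for
  $|\gamma|<3n$. Put
  \[
    \psi_t(c_t)=E[\phi_t(Z_t)]+\epsilon\tilde U_t^1(\phi_t)
      +\epsilon^2\tilde U_t^2(\phi_t).
  \]
  By Proposition~\ref{prop:closure}, this is an affine function of $c_t$ of
  the required kind. The deterministic first term has not been expanded.
  Since $\rho_t=U_t^0+\epsilon U_t^1+\epsilon^2U_t^2$, estimate
  \eqref{eq:U-error} gives
  \[
    \rho_t(\phi_t)=\psi_t(c_t)
    +\epsilon(U_t^1-\tilde U_t^1)(\phi_t)+O(\epsilon^{s+1}).
  \]

  Set $w_j=\epsilon^j$ for $j<n$ and $w_n=\epsilon^{s-1}$. Abbreviate
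  $\Phi_{j,t}=\Phi_{j,t}(\phi_t)$, and denote the remainders in
  \eqref{eq:exp-phi} and \eqref{eq:exp-H} by $w_n\Phi_{n,t}$ and
  $w_n\Psi_{n,t}$. The stochastic Fubini theorem yields
  \[
    (U_t^1-\tilde U_t^1)(\phi_t)
    =\sum_l\int_0^t\sum_{\substack{0\leq i,j\leq n\\i+j\geq n}}
      w_iw_jE[\Phi_{i,t}\Psi_{j,u}^l]\,dY_u^l.
  \]
  In this sum, $w_iw_j\leq\epsilon^{s-1}$. In the direct sum of $n+1$ copies
  of the space of square integrable functionals of $V$, we can thus take
  \[
    a_t=\Bigl(\epsilon^{1-s}w_j\sum_{i=n-j}^nw_i\Phi_{i,t}\Bigr)_{j=0}^n,
    \qquad b_u^l=(\Psi_{j,u}^l)_{j=0}^n.\qedhere
  \]
\end{proof}

The exponent $2/3$ comes from the next lemma. Integration in time gains a
factor $N^{-1}$, and a trace bound gains a further factor $N^{-1/2}$.

\begin{lemma}\label{lem:compression}
  Let $a,b$ be as in Lemma~\ref{lem:remainder}, and put
  \begin{align}\label{eq:J}
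    J_t=\int_0^t\Bigl(\sum_l\int_0^r\langle a_r,b_u^l\rangle\,dY_u^l\Bigr)dr.
  \end{align}
  For every $N\geq1$, there are at most $2N+1$ processes
  $I_t^i=\int_0^tk_i(u)\cdot dY_u$ and a linear combination
  $\hat J_t=\sum_i\varphi_i(t)I_t^i$ such that $J_t-\hat J_t=O(N^{-3/2})$.
  The functions $k_i,\varphi_i$ are deterministic and bounded. All bounds are
  uniform in $N$ and $\epsilon$.
\end{lemma}
\begin{proof}
  Let $F_t=\int_0^ta_r\,dr$. Exchanging the integrals gives
  $J_t=\sum_l\int_0^t\langle F_t-F_u,b_u^l\rangle\,dY_u^l$. The positive
  operator $\Sigma=\sum_l\int_0^Tb_u^l\otimes b_u^l\,du$ has trace at most
  $C$, so its $(N+1)$-th eigenvalue is at most $C/N$. Let $\Pi$ be the
  orthogonal projection onto the span of its first $N$ eigenvectors and the
  vectors $F_{iT/N}$, $1\leq i\leq N$. Define
  \[
    \hat J_t=\sum_l\int_0^t\langle\Pi F_t,b_u^l\rangle\,dY_u^l
      -\sum_l\int_0^t\langle F_u,b_u^l\rangle\,dY_u^l.
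  \]
  Expanding $\Pi F_t$ in an orthonormal basis of the range of $\Pi$ shows
  that $\hat J_t$ has the stated form.

  The vector $v=F_t-\Pi F_t$ is orthogonal to the first $N$ eigenvectors.
  Since $F$ is Lipschitz, $|v|\leq C/N$. Under $Q$, the error $J_t-\hat J_t$
  is a centered Gaussian variable with variance at most
  $\langle\Sigma v,v\rangle\leq(C/N)|v|^2\leq CN^{-3}$.
\end{proof}

\subsection{The corrected moment equations}\label{sec:moments}

\begin{theorem}\label{theorem:upper}
  Let $s>1$ and $\alpha,\beta,h\in C_b^s$, and let $f$ be a polynomial. For
  any choice of integers $N=N_\epsilon$ with $1\leq N\leq1/\epsilon$, there
  is a polynomially conditioned recursion of dimension at most
  \begin{align}\label{eq:dimension}
    3n\binom{d+3n-1}{d}+(2N+2)\binom{d+n+1}{d}
  \end{align}
  such that, for every $1\leq q<\infty$,
  \[
    \sup_{0\leq t\leq T}E\bigl[|\hat\pi_t-\pi_t(f)|^q\bigr]^{1/q}
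    \leq C_q\bigl(\epsilon^{2s}N^{-3/2}+\epsilon^{2s+1}\bigr).
  \]
  Its state equation is affine, and $C_q$ does not depend on $\epsilon$ or
  $N$. In particular, $N=1$ gives a recursion of fixed dimension with error
  $O_P^T(\epsilon^{2s})$.
\end{theorem}
\begin{proof}
  Put $e_\gamma(z)=(\epsilon z)^\gamma$ for $1\leq|\gamma|\leq n+1$, and
  $e_0(z)=\epsilon$. Let $m_t=(\rho_t(e_\gamma))_{|\gamma|\leq n+1}$. We say
  that a family of functions has \emph{type $r$} if it is a linear
  combination of the $e_\gamma$ with bounded coefficients, plus $\epsilon^r$
  times a tame family. Write $y=\epsilon z$. Since $n+2\geq s+1$, a
  polynomial in $y$ of bounded degree, with bounded coefficients and constant
  term of size at most $C\epsilon$, has type $s+1$.

  We have $L_te_0=0$ and, for $\gamma\neq0$,
  \[
    L_te_\gamma=\{\alpha(x_t+y)-\alpha(x_t)\}\cdot\partial_yy^\gamma
    +\frac{\epsilon^2}2
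      \tr\bigl((\beta\beta^\top)(x_t+y)\,\partial_y^2y^\gamma\bigr).
  \]
  By \eqref{eq:Taylor}, applied to $\alpha$ and $\beta\beta^\top$, this has
  type $s$. For every $\gamma$, the function $e_\gamma/\epsilon$ is a
  polynomial in $z$ with bounded coefficients. Therefore
  \[
    \epsilon H_te_\gamma=R(t)^{-1/2}\{h(x_t+y)-h(x_t)\}e_\gamma
  \]
  has type $s+1$.

  Insert these decompositions into \eqref{eq:Zakai}. Apply the first
  assertion of Lemma~\ref{lem:remainder} to the tame parts in the drift, and
  its last assertion to those in the stochastic integrals. With the
  convention $Y_u^0=u$, we obtain
  \begin{align}\label{eq:moments}
    m_t=m_0+\sum_{l=0}^{d'}\int_0^t
      \{\mathsf M_u^lm_u+\psi_u^l(c_u)\}\,dY_u^l
      +\epsilon^{2s}J_t+O(\epsilon^{2s+1}).
  \end{align}
  Here the matrices $\mathsf M_u^l$ are deterministic and uniformly bounded,
  the maps $\psi_u^l$ are affine with coefficients at most $C\epsilon^{-C}$,
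  and each component of $J$ has the form \eqref{eq:J}. Apply
  Lemma~\ref{lem:compression} to each component, and define $\hat m$ by
  \begin{align}\label{eq:recursion}
    \hat m_t=m_0+\sum_{l=0}^{d'}\int_0^t
      \{\mathsf M_u^l\hat m_u+\psi_u^l(c_u)\}\,dY_u^l
      +\epsilon^{2s}\hat J_t.
  \end{align}
  The state $\xi_t$ consists of $c_t$, the integrals $I_t^i$ for all
  components of $J$, and $\hat m_t-\epsilon^{2s}\hat J_t$. It solves a closed
  affine equation, and its dimension is bounded by \eqref{eq:dimension}.

  Let $\Delta=\epsilon^{2s}N^{-3/2}+\epsilon^{2s+1}$. For $q\geq2$,
  subtracting \eqref{eq:recursion} from \eqref{eq:moments} gives
  \[
    \|m_t-\hat m_t\|_q^2\leq
    C_q\Delta^2+C_q\int_0^t\|m_u-\hat m_u\|_q^2\,du.
  \]
  Hence $m_t-\hat m_t=O(\Delta)$.

  We next define the output. By \eqref{eq:KS},
  \[
    \pi_t(f)=f(x_t)+\frac{\mathsf u_t}{\mathsf v_t},\qquad
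    \mathsf u_t=\rho_t\bigl(f(x_t+\epsilon\,\cdot)-f(x_t)\bigr),\qquad
    \mathsf v_t=\frac{\rho_t(e_0)}{\epsilon},
  \]
  where $\mathsf u_t=O(\epsilon)$ and $\mathsf v_t=1+O(\epsilon)$. The
  function $f(x_t+y)-f(x_t)$ has type $s+1$. By Lemma~\ref{lem:remainder},
  $\mathsf u_t$ is, up to $O(\epsilon^{2s+1})$, an affine function of
  $(m_t,c_t)$ in which the coefficients of $m_t$ are bounded. Replacing $m$
  by $\hat m$ in this function and in $\mathsf v_t$, we obtain affine
  functions of $\xi_t$ such that
  \[
    \hat{\mathsf u}_t=\mathsf u_t+O(\Delta),\qquad
    \hat{\mathsf v}_t=\mathsf v_t+O(\Delta/\epsilon).
  \]
  Set $\hat\pi_t=f(x_t)+\hat{\mathsf u}_t/\max(\hat{\mathsf v}_t,1/2)$. Then
  \[
    |\hat\pi_t-\pi_t(f)|\leq2|\hat{\mathsf u}_t-\mathsf u_t|
    +4|\mathsf u_t||\hat{\mathsf v}_t-\mathsf v_t|
    +\frac{|\mathsf u_t|}{\mathsf v_t}1_{\{\mathsf v_t<1/2\}}.
  \]
  The first two terms are $O(\Delta)$. So is the third, because
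  $\mathsf v_t^{-1}=O(1)$ and $Q(\mathsf v_t<1/2)\leq C_q\epsilon^q$ for
  every $q$. This proves the error bound.

  It remains to check the conditioning. The state has at most $C/\epsilon$
  coordinates, and each is $O(1)$. Suppose that each is changed by at most
  $\delta$ at time $\tau$. At later times, $c$ changes by $O(\delta)$ and
  $\hat J$ by at most $CN\delta$. The matrices $\mathsf M^l$ are bounded, so
  Gronwall's inequality shows that $\hat m$, $\hat{\mathsf u}$ and
  $\hat{\mathsf v}$ change by $O(\epsilon^{-C}\delta)$. The output changes by
  at most
  $2|\hat{\mathsf u}'-\hat{\mathsf u}|
  +4|\hat{\mathsf u}||\hat{\mathsf v}'-\hat{\mathsf v}|
  =O(\epsilon^{-C}\delta)$. Since $\epsilon\leq1/2$, the constants can be
  absorbed into a power of $1/\epsilon$.
\end{proof}

\begin{remark}
  Since $J_t=O(1)$, the error $O(\epsilon^{2s})$ is already obtained with
  $\hat J=0$ in \eqref{eq:recursion}. The coefficients of the recursion then
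  involve only Taylor coefficients along $x_t$, Gaussian integrals, and
  finitely many unconditional expectations $E[\phi_t(Z_t)]$.
\end{remark}

\section{Polynomial growth of the memory}\label{section:polynomial}

We now show that the exponent in Theorem~\ref{theorem:upper} cannot be
improved uniformly in the state dimension. In the following model, one
coordinate serves as a clock. During $N$ short intervals, the sensor measures
$N$ nearly uncorrelated functions of the state. During the next $N$
intervals, the drift adds the same functions, one at a time, to the
coordinate that we wish to estimate. The filter must therefore retain all $N$
measurements.

\subsection{Construction of the model}
Let $d\geq3$ and $T=2$, and write $x=(x^1,y,x^d)$ with $y\in\R^{d-2}$. Fix a
smooth function $\chi:\R\to[0,1]$ that is supported in $[1/4,3/4]$ and equals
one on $[1/3,2/3]$. For an interval $I=[v,v+\delta]$, put
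$\chi_I(x^1)=\chi((x^1-v)/\delta)$. Choose $L_*\geq1$ so large that
\begin{align}\label{eq:lattice}
  \sum_{v\in\mathbb Z^{d-2}\setminus\{0\}}e^{-L_*^2|v|^2/8}\leq10^{-3}.
\end{align}

Call a pair $(k,l)$ of positive integers \emph{admissible} if $ld\leq2k/3$.
To each such pair, attach the numbers
\begin{gather*}
  \lambda=2^l,\qquad N=\lambda^{d-2},\qquad a=(2^k\lambda)^{-s},\\
  w=\frac1{4k^2(k+1)},\qquad\delta=w\lambda^{-d},\qquad
  \tau=1+\frac1{k+1}+4lw.
\end{gather*}
We suppress their dependence on the pair. Since $l<k$, the window
$(\tau-2w,\tau+2w)$ lies in $(1+\frac1{k+1},1+\frac1k)$, and the windows of
distinct pairs are disjoint. Put $t_j=\tau+j\delta$, and define the past and
future cells
\[
  I_j^-=[t_{-j},t_{1-j}],\qquad I_j^+=[t_{j-1},t_j]\qquad(1\leq j\leq N).
\]
They lie in $[\tau-w,\tau+w]$, because $N\delta=w\lambda^{-2}$. Let
$\omega_1,\ldots,\omega_N$ enumerate $L_*\{1,\ldots,\lambda\}^{d-2}$.
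Summing over the admissible pairs, define
\begin{align*}
  h(x)&=\sum_{(k,l)}\sum_{j=1}^Na\,\chi_{I_j^-}(x^1)\sin(2^k\omega_j\cdot y),\\
  g(x)&=\sum_{(k,l)}\sum_{j=1}^Na\,\chi_{I_j^+}(x^1)\sin(2^k\omega_j\cdot y).
\end{align*}
The model is specified by this $h$ and by
\begin{align}\label{eq:model}
  \alpha=(1,0,\ldots,0,g),\qquad\beta=I_d,\qquad\sigma=1,\qquad x_0=0.
\end{align}
It does not depend on $\epsilon$ or on the required accuracy. Its noiseless
trajectory is $x_t=(t,0,\ldots,0)$, and $h(x_t)=0$.

\begin{lemma}\label{lem:regularity}
  The functions $g$ and $h$ belong to $C_b^s$, and they are of class
  $C^\infty$ outside the hyperplane $\{x^1=1\}$.
\end{lemma}
\begin{proof}
  Admissibility gives
  \begin{align}\label{eq:cell}
    \delta^{-1}\leq8k^32^{2k/3}\leq C2^k.
  \end{align}
  The $i$-th derivative of each summand is therefore bounded by
  $C_i(2^k\lambda)^{i-s}$. Interpolation between $i=n$ and $i=n+1$ gives a
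  uniform bound on the $\theta$-H\"older constants of the $n$-th derivatives.
  The summands have disjoint supports, there are finitely many for each $k$,
  and their derivatives of orders at most $n$ tend uniformly to zero as
  $k\to\infty$. Hence the series converge uniformly together with these
  derivatives. Any two points meet at most two supports, so the H\"older
  bound passes to the sums. Outside $\{x^1=1\}$, the sums are locally finite.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{theorem:polynomial}
  Let $s>1$, $d\geq3$, $T=2$ and $f(x)=x^d$, the last coordinate. In the
  model \eqref{eq:model}, for every $2s<p\leq2s+1$,
  \[
    \liminf_{\epsilon\to0}
    \frac{\log\mathcal M(\epsilon,\epsilon^p)}{\log(1/\epsilon)}
    \geq\kappa_d(p-2s),\qquad\kappa_d=\frac{2(d-2)}{3d+4s}.
  \]
\end{theorem}
\begin{proof}
  Fix a number $\vartheta$ such that
  \begin{align}\label{eq:vartheta}
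    0<\vartheta<\frac{p-2s}{2s+3d/2}.
  \end{align}
  Given $\epsilon$, choose $k$ with $\varrho:=2^k\epsilon\in(1/2,1]$, and let
  $l=\lfloor\vartheta k\rfloor$. Since $p-2s\leq1$, we have $\vartheta d<2/3$.
  Thus $(k,l)$ is admissible for small $\epsilon$. All the parameters below
  belong to this pair.

  Write $V=(V^1,V',V^d)$. The signal is
  \[
    X_t=(t+\epsilon V_t^1,\ \epsilon V_t',\ G_t+\epsilon V_t^d),\qquad
    G_t=\int_0^tg(X_r)\,dr.
  \]
  Neither $g$ nor $h$ depends on the last coordinate. Hence $V^d$ is
  independent of the observation, and $\pi_t(f)=E[G_t\mid\mathcal Y_t]$.
  Consider the event
  \[
    \mathcal E=\Bigl\{\epsilon\sup_{t\leq2}|V_t^1|\leq\delta/12\Bigr\}.
  \]
  By \eqref{eq:cell}, $\delta/\epsilon\geq2^{k/3}/(8k^3)$, so
  $Q(\mathcal E^c)\leq C_q\epsilon^q$ for every $q$.

  On $\mathcal E$, we have $X_t^1<1+1/k$ for $t\leq t_N$. Up to that time,
  the signal meets only summands whose first index is at least $k$, and
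  these are bounded by $2^{-ks}\leq(2\epsilon)^s$. Since $g$ and $h$ are
  bounded, it follows that $g(X_t)$ and $h(X_t)$ are $O(\epsilon^s)$ for
  $t\leq t_N$. For these times, Lemma~\ref{lem:linearization} gives
  \begin{align}\label{eq:linear-model}
    \pi_t(f)=E[G_t]+\int_0^tK(t,u)\,dY_u+O(\epsilon^{3s}),\qquad
    K(t,u)=\Cov(G_t,h(X_u)).
  \end{align}
  As $h$ is odd in $y$, we have $E[h(X_u)]=0$. The functions in
  Lemma~\ref{lem:counting} are therefore
  $K_j(u)=\int_{I_j^+}E[g(X_r)h(X_u)]\,dr$.

  To estimate their Gram matrix, put $M_{ji}=\int_{I_i^-}K_j(u)\,du$. On
  $\mathcal E$, when $r$ lies in a cell of the chosen pair, $X_r^1$ is within
  $\delta/12$ of that cell. It then meets the support of no summand attached
  to another cell. Since $V^1$ and $V'$ are independent, for every $q$ we
  have $|M_{ji}-M_{ji}^0|\leq C_q\epsilon^q$, where
  \begin{gather*}
    M_{ji}^0=a^2\int_{I_j^+}\int_{I_i^-}
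      E\bigl[\chi_{I_j^+}(X_r^1)\chi_{I_i^-}(X_u^1)\bigr]
      S_{ji}(r,u)\,du\,dr,\\
    S_{ji}(r,u)=E\bigl[\sin(\varrho\omega_j\cdot V_r')
      \sin(\varrho\omega_i\cdot V_u')\bigr].
  \end{gather*}
  For $u\leq r$, a Gaussian calculation gives
  \[
    S_{ji}(r,u)=\frac12e^{-\varrho^2|\omega_j|^2(r-u)/2}
    \Bigl(e^{-\varrho^2u|\omega_j-\omega_i|^2/2}
      -e^{-\varrho^2u|\omega_j+\omega_i|^2/2}\Bigr).
  \]
  Here $u\geq1$, $\varrho>1/2$, and the frequencies have positive
  coordinates. Thus $0\leq S_{ji}\leq\frac12e^{-|\omega_j-\omega_i|^2/8}$.
  By \eqref{eq:lattice}, all row and column sums of the off-diagonal part of
  $M^0$ are at most $a^2\delta^2/2000$. The same bound holds for its operator
  norm.

  For the diagonal entries, observe that
  \[
    |\omega_j|^2(r-u)\leq(d-2)L_*^2\lambda^2\cdot2N\delta
    =2(d-2)L_*^2w\longrightarrow0.
  \]
  Together with \eqref{eq:lattice}, this gives $S_{jj}\geq0.4$ for small
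  $\epsilon$. If $r$ and $u$ lie in the middle sixths of their cells, both
  cutoff functions equal one on $\mathcal E$, and $Q(\mathcal E)\geq0.9$.
  Hence
  \[
    M_{jj}^0\geq a^2(\delta/6)^2\cdot0.9\cdot0.4=a^2\delta^2/100.
  \]
  The numbers $N$, $1/a$ and $1/\delta$ are bounded by powers of
  $1/\epsilon$, so the operator norm of $M-M^0$ is $o(a^2\delta^2)$. The least
  singular value of $M$ is consequently at least $a^2\delta^2/200$ for small
  $\epsilon$.

  The functions $\delta^{-1/2}1_{I_i^-}$ are orthonormal in $L^2(0,\tau)$. By
  Bessel's inequality, for every $v\in\R^N$,
  \[
    \Bigl\|\sum_jv_jK_j\Bigr\|_{L^2(0,\tau)}
    \geq\delta^{-1/2}|M^\top v|\geq\varsigma|v|,\qquad
    \varsigma=\frac{a^2\delta^{3/2}}{200}.
  \]
  Since $\lambda\leq\epsilon^{-\vartheta}$, we have
  \[
    \varsigma\geq c\,k^{-9/2}\epsilon^{2s}\lambda^{-2s-3d/2}
    \geq c\,k^{-9/2}\epsilon^{2s+\vartheta(2s+3d/2)}.
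  \]
  By \eqref{eq:vartheta}, $\varsigma/\epsilon^p\to\infty$. The remainder in
  \eqref{eq:linear-model} is $o(\epsilon^p)$ in $L^2(Q)$, because
  $p\leq2s+1<3s$. Lemma~\ref{lem:counting} now gives, for small $\epsilon$,
  \[
    \mathcal M(\epsilon,\epsilon^p)\geq N-1
    \geq c\,\epsilon^{-\vartheta(d-2)}.
  \]
  Letting $\vartheta$ increase to the bound in \eqref{eq:vartheta} proves
  the theorem.
\end{proof}

\begin{corollary}\label{cor:sharp}
  Let $s>1$ and $2s<p\leq2s+1$.
  \begin{enumerate}
    \item For every model satisfying \eqref{eq:assumption} and every
      polynomial $f$, there is a polynomially conditioned recursion with
      error $O_P^T(\epsilon^p)$ and dimension at most
      $C\epsilon^{-\frac23(p-2s)}$.
    \item In the setting of Theorem~\ref{theorem:polynomial}, the dimension
      $D_\epsilon$ of every polynomially conditioned recursion with error
      $O_P^T(\epsilon^p)$ satisfies
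      \[
        \liminf_{\epsilon\to0}\frac{\log D_\epsilon}{\log(1/\epsilon)}
        \geq\kappa_d(p-2s).
      \]
  \end{enumerate}
  In particular, the first assertion becomes false if $2/3$ is replaced by a
  smaller constant independent of $d$.
\end{corollary}
\begin{proof}
  For the first assertion, take $N=\lceil\epsilon^{-\frac23(p-2s)}\rceil$ in
  Theorem~\ref{theorem:upper}, capped at $\lfloor1/\epsilon\rfloor$. The cap
  is inactive for small $\epsilon$. For the second, combine
  Proposition~\ref{prop:rounding} with Theorem~\ref{theorem:polynomial} at an
  exponent $p'\in(2s,p)$, and let $p'\uparrow p$. Finally, $\kappa_d\to2/3$
  as $d\to\infty$.
\end{proof}

\section{Discussion}\label{section:discussion}

For $C_b^s$ coefficients with $s>1$, the largest order that polynomially
conditioned recursions of fixed dimension can guarantee is $2s$. The
existence of such recursions at every order, established by
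\citet{kurisaki2026b} for smooth models, thus extends to no class of finite
smoothness. The obstruction occurs with additive nondegenerate noise. In the
model \eqref{eq:model}, the coefficients are smooth near the noiseless
trajectory at every time except $t=1$, and yet every order above $2s$
requires a memory that grows as a power of $1/\epsilon$.

Our upper bound counts the variables updated from the observation. It does
not count the work needed to prepare the deterministic coefficients, which
include unconditional expectations of the signal. The lower bounds hold even
though this preparation is free. We have also assumed that $h$ is bounded,
whereas \citet{kurisaki2026b} allows polynomial growth.

Two questions are left open. For fixed $d\geq3$ and $2s<p\leq2s+1$, we have
shown only that the worst-case exponent lies between $\kappa_d(p-2s)$ and
$\frac23(p-2s)$. For $p>2s+1$, the remainder in \eqref{eq:moments}, which
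contains terms nonlinear in the observation, can no longer be neglected, and
we have not determined the exponent.

\begin{thebibliography}{99}

\bibitem[Bain and Crisan(2009)]{bain2009}
A.~Bain and D.~Crisan.
\emph{Fundamentals of Stochastic Filtering}. Springer, 2009.

\bibitem[Feng and Meng(2026)]{feng2026}
P.~Feng and C.~Meng.
Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

\bibitem[Fleming and Pardoux(1989)]{fleming1989}
W.~H. Fleming and E.~Pardoux.
Piecewise monotone filtering with small observation noise.
\emph{SIAM Journal on Control and Optimization}, 27:1156--1181, 1989.

\bibitem[Hazewinkel(1981)]{hazewinkel1981}
M.~Hazewinkel.
On deformations, approximations and nonlinear filtering.
\emph{Systems \& Control Letters}, 1:32--36, 1981.

\bibitem[Hazewinkel et~al.(1983)]{hms1983}
M.~Hazewinkel, S.~I. Marcus, and H.~J. Sussmann.
Nonexistence of finite-dimensional filters for conditional statistics of the
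cubic sensor problem. \emph{Systems \& Control Letters}, 3:331--340, 1983.

\bibitem[Kalman and Bucy(1961)]{kalman1961}
R.~E. Kalman and R.~S. Bucy.
New results in linear filtering and prediction theory.
\emph{Journal of Basic Engineering}, 83:95--108, 1961.

\bibitem[Kurisaki(2026a)]{kurisaki2026a}
M.~Kurisaki.
Asymptotic expansion of the Kallianpur--Striebel formula under perturbations
of linear models. arXiv:2608.05842, 2026.

\bibitem[Kurisaki(2026b)]{kurisaki2026b}
M.~Kurisaki.
Finite-dimensional recursions for small-noise expansions in nonlinear
filtering. arXiv:2609.18229, 2026.

\bibitem[Kurisaki(2026c)]{kurisaki2026c}
M.~Kurisaki.
Finite cumulant towers for small-system-noise expansions in nonlinear
filtering. arXiv:2610.21986, 2026.

\bibitem[Kurisaki and Takeda(2026)]{kurisakitakeda2026}
M.~Kurisaki and K.~Takeda.
A second-order asymptotic expansion for nonlinear filtering in the
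Lorenz--63 system. arXiv:2610.12512, 2026.

\bibitem[Lototsky et~al.(1997)]{lototsky1997}
S.~Lototsky, R.~Mikulevicius, and B.~L. Rozovskii.
Nonlinear filtering revisited: a spectral approach.
\emph{SIAM Journal on Control and Optimization}, 35:435--461, 1997.

\bibitem[Pan et~al.(2024)]{pan2024}
Y.~Pan, C.~Hutter, and H.~B\"olcskei.
Metric-entropy limits on the approximation of nonlinear dynamical systems.
arXiv:2407.01250, 2024.

\bibitem[Picard(1991)]{picard1991}
J.~Picard.
Efficiency of the extended Kalman filter for nonlinear systems with small
noise. \emph{SIAM Journal on Applied Mathematics}, 51:843--885, 1991.

\bibitem[Pierce and Giles(2000)]{pierce2000}
N.~A. Pierce and M.~B. Giles.
Adjoint recovery of superconvergent functionals from PDE approximations.
\emph{SIAM Review}, 42:247--264, 2000.

\bibitem[Stetter(1978)]{stetter1978}
H.~J. Stetter.
The defect correction principle and discretization methods.
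\emph{Numerische Mathematik}, 29:425--443, 1978.

\bibitem[Sussmann(1982)]{sussmann1982}
H.~J. Sussmann.
Approximate finite-dimensional filters for some nonlinear problems.
\emph{Stochastics}, 7:183--203, 1982.

\bibitem[Zames(1979)]{zames1979}
G.~Zames.
On the metric complexity of causal linear systems: $\epsilon$-entropy and
$\epsilon$-dimension for continuous time.
\emph{IEEE Transactions on Automatic Control}, 24:222--230, 1979.

\end{thebibliography}

\end{document}
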